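# Optimal numbers of parallel rounds and linear programming queries for imprecise continuous-time Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds for an imprecise continuous-time Markov chain are computed by solving a long sequence of linear programs. Škulj showed that the normal cones of their optimal solutions can shorten this sequence considerably. We determine how far such savings can go in the worst case, for methods that access the transition rates only through linear programs over single rows and the resulting normal cones.

Let the chain have $m$ states, and let its exit rates and the initial gamble be bounded by 1. For a fixed horizon $T$ and $r$ parallel rounds, there is an exact threshold for the error: the probability that a Poisson variable with mean $T$ exceeds $r$. Every fixed error above it is attainable with $O(m)$ programs, and every fixed error below it requires exponentially many. For fixed $T$, with no limit on the number of constraints, a small error $\varepsilon$ takes $\Theta(m\varepsilon^{-1/2})$ programs deterministically and $\Theta(m\min\{\varepsilon^{-1/2},\varepsilon^{-2/5}(\ln m)^{1/5}\})$ with randomization. All lower bounds allow full use of normal cones, while the matching methods use only optimal values.

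**Keywords:** Imprecise Markov chain · Normal cone · Parallel computation · Query complexity

## 1 Introduction

An imprecise Markov chain in continuous time is specified by a set $\mathcal Q$ of transition rate matrices. Its lower expectations solve a non-linear Kolmogorov backward equation [12, 16]. When the rows of $\mathcal Q$ are given by linear constraints, one evaluation of the right-hand side costs a linear program for each of the $m$ states. To guarantee accuracy $\varepsilon$ at time $T$, the grid methods of [2, 12] use on the order of $(T\|\mathcal Q\|)^2/\varepsilon$ successive evaluations.

Škulj [17] reduces this cost by extracting more information from each program. The constraints active at an optimal solution generate its normal cone. While the solution of the backward equation stays in or near this cone, matrix operations can replace further optimization. The gain in his examples is large, although his worst-case estimate has the same order as that of the grid methods. He also remarks that the problem seems ill-suited to parallel computation, because each part of the time interval needs the result of the preceding part.

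This raises two questions. If normal cones are used in the best possible way, how many linear programs must be solved one after another, and how many must be solved altogether? We answer both in a query model that contains the grid methods and the normal cone method. A query minimizes a chosen gamble over one row of $\mathcal Q$ and returns an optimal extreme point with its active constraints. The method sees the constraints in no other way, and all other computation is free. Exit rates and the initial gamble are scaled to be at most 1.

The answer to the first question is exact when the state space is large. Put

$$\pi_r(T)=e^{-T}\sum_{i>r}\frac{T^i}{i!}.$$

A method with $r$ rounds of $mn$ simultaneous queries achieves the error $\pi_r(T)+T^2/n$. Conversely, no method with $r$ rounds and $W$ queries, even a randomized one, achieves an error below $(1-\gamma)\pi_r(T)$ once $m\ge55(r+1)^3\gamma^{-2}\log_2(4W/\gamma)$ (Theorem 1). Parallel computation therefore does help, and the least number of rounds is a quantile of the Poisson distribution. The difficult examples are simple: each row has interval bounds on its rates and at most one further constraint.

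For the second question we fix $T$ and put no limit on the number of constraints. The optimal numbers of queries for deterministic and randomized methods then have the orders

$$m\,\varepsilon^{-1/2}\qquad\text{and}\qquad m\min\{\varepsilon^{-1/2},\ \varepsilon^{-2/5}(\ln m)^{1/5}\},$$

respectively (Theorem 2). Both are attained in $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ rounds.

Several ingredients come from earlier work. Poisson tails are the classical truncation errors of uniformization [8], and Picard iteration is a standard way to parallelize differential equations [4]. Hiding information that is uncovered one round at a time goes back to [11, 14]; see [1, 19] for later uses, and [10] for non-adaptive methods for smooth equations. Our rows adapt the uniform matroid with one hidden constraint from [5, 18]. What is new is a chain of such rows that passes on almost the whole signal, so that the classical truncation error becomes a lower bound with the exact constant.

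The exponent $2/5$ is that of adaptive Monte Carlo integration of convex functions, due to Novak and Petras [15]. The logarithmic factor resembles the cost of high confidence in [13]. For general Lipschitz equations in a fixed dimension, the optimal randomized exponent is $2/3$ [6, 9], and it is the concavity of the backward equation that lets us do better. For Markov decision processes, Fearnley et al. [3] obtain higher orders from Picard-type iterates on short intervals. They work with explicit lists of actions, which correspond to the extreme points of our rows, and their cost grows with the length of these lists.

Section 2 introduces the equation and the query model. Section 3 determines the number of rounds. Section 4 bounds the number of queries from below, and Section 5 gives the matching algorithm, its error estimate and an example.

## 2 Imprecise Markov chains and linear programming queries

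### 2.1 The backward equation

Let $\mathcal X=\{1,\dots,m\}$. A *gamble* is a vector $f\in\mathbb R^m$, the indicator of $A\subseteq\mathcal X$ is $1_A$, and $qf$ denotes the inner product. We use the maximum norm and the induced matrix norm.

An *imprecise $Q$-matrix* is a product $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_m$ of non-empty polytopes, where every $q\in\mathcal Q_k$ satisfies $q1_{\mathcal X}=0$ and $q(l)\ge0$ for $l\ne k$. Each row set $\mathcal Q_k$ is given by its own finite set of linear constraints. Put $[\underline Qf]_k=\min_{q\in\mathcal Q_k}qf$. The task is to approximate $h_T$, where

$$\frac{d}{dt}h_t=\underline Qh_t,\qquad h_0=h. \tag{1}$$

The right-hand side is Lipschitz, so the solution is unique.

The norm $\|\mathcal Q\|=\max_{Q\in\mathcal Q}\|Q\|$ is twice the largest exit rate. We assume throughout that

$$\|\mathcal Q\|\le2,\qquad\|h\|\le1.$$

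For general data, replace $T$ by $T\|\mathcal Q\|/2$ and multiply all errors by $(\max h-\min h)/2$.

Under this normalization, $\mathcal P_k=1_{\{k\}}+\mathcal Q_k$ consists of probability vectors. We will specify examples through these sets. The operator $K=I+\underline Q$ has components $K_kf=\min_{p\in\mathcal P_k}pf$, and hence

$$\|Kf-Kg\|\le\|f-g\|,\qquad K(\lambda f)=\lambda Kf\quad(\lambda\ge0). \tag{2}$$

By homogeneity, $y_t=e^th_t$ satisfies

$$y_t=h+\int_0^tKy_\tau\,d\tau. \tag{3}$$

Gronwall's inequality gives $\|y_t\|\le e^t$. It follows that $\|y_t'\|\le e^t$ and $\|y_t-h\|\le e^t-1$.

We write $R_j(t)=\sum_{i>j}t^i/i!$, so that $\pi_j(t)=e^{-t}R_j(t)$. Note that $R_j'=R_{j-1}$ and $\pi_{-1}=1$.

### 2.2 Queries, normal cones and rounds

A *query* is a pair $(k,f)$ of a state and a gamble. Its *answer* is the lexicographically smallest minimizer $q$ of $qf$ over $\mathcal Q_k$, together with the set of constraints of that row that are active at $q$. The point $q$ is extreme. The answer determines both the value $K_kf$ and the whole normal cone

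$$N_{\mathcal Q_k}(q)=\{g:\ qg\le q'g\text{ for all }q'\in\mathcal Q_k\}.$$

A *method* knows $m$, $T$ and $h$, and works in *rounds*. In each round it submits a list of queries, which may depend on the answers from earlier rounds and, for a randomized method, on random numbers. It finally returns a vector $\hat h_T$. Its *error* is

$$\sup_{\mathcal Q,\,h}\ \mathbb E\|\hat h_T-h_T\|,$$

where the supremum is over normalized data with $m$ states.

An *$(r,W)$-method* uses at most $r$ rounds and at most $W$ queries in total. We may assume that it respects these limits even when given false answers, by stopping it and returning $0$ when necessary.

*Remark 1.* With ties resolved as above, one pass through the main loop of Algorithm 1 in [17] is a round of $m$ queries. Choosing bases of the cones, testing partial sums and computing matrix exponentials require only the answers, so we do not charge for them. That algorithm also uses the norm and the diameter of $\mathcal Q$. Both are constant on each family of examples below, so disclosing them does not affect our lower bounds.

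## 3 The number of rounds

### 3.1 A parallel grid method

**Proposition 1.** *For all $T>0$, $r\ge0$ and $n\ge1$, there is a deterministic $(r,rmn)$-method that uses only optimal values and has error at most $\pi_r(T)+T^2/n$.*

*Proof.* Let $\delta=T/n$ and $[\tau]=\delta\lfloor\tau/\delta\rfloor$. Define

$$u^0_t=h,\qquad u^j_t=h+\int_0^tKu^{j-1}_{[\tau]}\,d\tau.$$

Given $u^{j-1}$, one round of $mn$ queries determines $u^j$ on $[0,T]$. We claim that

$$\|u^j_t-y_t\|\le R_j(t)+\delta te^t.$$

This holds for $j=0$. If it holds for $j-1$, then

$$\|u^{j-1}_{[\tau]}-y_\tau\|\le R_{j-1}(\tau)+\delta\tau e^\tau+\delta e^\tau.$$

Integrating and using (2) and (3) gives the claim for $j$. The method returns $e^{-T}u^r_T$. ∎

### 3.2 Chains with a hidden path

Fix integers $r\ge0$, $a\ge1$ and $b\ge2$, and put

$$s=ab,\qquad d=6ab^2,\qquad\eta=1/b.$$

Take disjoint layers $\mathcal X_0,\dots,\mathcal X_r$ of $d$ states each, and a last layer $\mathcal X_{r+1}=\{z\}$. The states of $\mathcal X_0$ and any states outside the layers are absorbing.

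For $0\le j\le r$, choose a set $S_j\subset\mathcal X_j$ of size $s$, where $S_0$ is fixed once and for all. Let $S_{r+1}$ be either $\{z\}$ or empty. For $1\le j\le r+1$, put

$$\mathcal B_j=\{p:\ p1_{\mathcal X}=1,\ \ 0\le p(l)\le1/s\text{ on }\mathcal X_{j-1},\ \ p(l)=0\text{ elsewhere}\}.$$

The extreme points of $\mathcal B_j$ are the vectors $1_A/s$ with $A\subset\mathcal X_{j-1}$ and $|A|=s$. For $k\in\mathcal X_j$, define

$$\mathcal P_k=\begin{cases}\mathcal B_j,&k\in S_j,\\ \{p\in\mathcal B_j:\ p1_{S_{j-1}}\le\eta\},&k\notin S_j.\end{cases} \tag{4}$$

Thus the process descends through the layers at rate 1. From $S_j$ it can move to $S_{j-1}$ with certainty, and from the rest of $\mathcal X_j$ with probability at most $\eta$.

The initial gamble is $h=1_{\mathcal X}-2\cdot1_{S_0}$. Computing $h_T(z)$ amounts to computing the upper probability of reaching $S_0$ from $z$ by time $T$.

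**Lemma 1.** *The values of $h_T(z)$ for the two choices of $S_{r+1}$ differ by $2(1-\eta)^{r+1}\pi_r(T)$.*

*Proof.* Put $\theta_j=1-(1-\eta)^j$. We verify that the solution on the layers is

$$h_t(k)=\begin{cases}1-2\pi_{j-1}(t),&k\in S_j,\\ 1-2\theta_j\pi_{j-1}(t),&k\in\mathcal X_j\setminus S_j.\end{cases}$$

This function has the correct initial value and is constant in time on $\mathcal X_0$.

Let $k\in\mathcal X_j$ with $j\ge1$. On $\mathcal X_{j-1}$ the function takes its smaller value on $S_{j-1}$, so $ph_t$ is minimized by giving that set as much mass as possible. This mass is $1$ if $k\in S_j$ and $\eta$ otherwise; the remaining mass fits outside $S_{j-1}$ because $d\ge2s$. Since $\eta+(1-\eta)\theta_{j-1}=\theta_j$, the value $K_kh_t$ equals $1-2\pi_{j-2}(t)$ in the first case and $1-2\theta_j\pi_{j-2}(t)$ in the second.

Equation (1) now follows from $\pi_{j-1}'=\pi_{j-2}-\pi_{j-1}$. Taking $j=r+1$ gives the statement. ∎

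The extra constraint in (4) becomes visible only when a query is aimed at $S_{j-1}$. As a result, a method uncovers just one layer per round.

**Lemma 2.** *Let $S_1,\dots,S_r$ be independent and uniformly distributed. For every deterministic $(r,W)$-method, with probability at least $1-W2^{-a}$ the output is the same for both choices of $S_{r+1}$.*

*Proof.* Consider a modified run of the method. In round $i$, a query to a state of $\mathcal X_j$ with $j>i$ is answered as if its set were $\mathcal B_j$. All other queries are answered correctly.

The correct answers for layers $0,\dots,i$ involve only $S_0,\dots,S_i$. By induction, the queries of round $i$ in the modified run are determined by $S_1,\dots,S_{i-1}$. The entire modified run is independent of the choice of $S_{r+1}$.

Take a query of round $i$ to a state of $\mathcal X_j$ with $j>i$. Its modified answer is an extreme point $1_A/s$ of $\mathcal B_j$. Call the query *revealing* if $|A\cap S_{j-1}|\ge a$. Conditionally on $S_1,\dots,S_{i-1}$, both $j$ and $A$ are fixed, while $S_{j-1}$ is uniform because $j-1\ge i$. Any given $a$ elements of $\mathcal X_{j-1}$ all lie in $S_{j-1}$ with probability at most $(s/d)^a$. The query is therefore revealing with probability at most

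$$\binom sa\Big(\frac sd\Big)^a\le\Big(\frac{es^2}{ad}\Big)^a=\Big(\frac e6\Big)^a<2^{-a}.$$

Hence, with probability at least $1-W2^{-a}$, no query is revealing.

In that event every modified answer $p=1_A/s$ satisfies $p1_{S_{j-1}}<a/s=\eta$. Adding the extra constraint of (4) leaves $p$ feasible, so $p$ remains the lexicographically smallest minimizer. The extra constraint is also inactive at $p$, so the set of active constraints is unchanged. Every modified answer is thus correct for both choices of $S_{r+1}$. By induction on the rounds, both true runs coincide with the modified run. ∎

### 3.3 The exact threshold

**Theorem 1.** *Let $T>0$, $r\ge0$, $W\ge1$ and $0<\gamma<1$. If*

$$m\ge55\,(r+1)^3\gamma^{-2}\log_2(4W/\gamma),$$

*then every deterministic or randomized $(r,W)$-method has error at least $(1-\gamma)\pi_r(T)$. This holds already for a single component of $h_T$ and for rows of the form (4).*

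*Proof.* Take $a=\lceil\log_2(2W/\gamma)\rceil$ and $b=\lceil2(r+1)/\gamma\rceil$. Then $a\le\log_2(4W/\gamma)$ and $b\le3(r+1)/\gamma$, so the construction needs $6ab^2(r+1)+1\le m$ states.

Choose $S_1,\dots,S_r$ as in Lemma 2, and choose $S_{r+1}$ by an independent fair coin. Whenever a deterministic method gives the same output for both choices of $S_{r+1}$, the mean of its two errors at $z$ is at least half the difference in Lemma 1. Its average error at $z$ is therefore at least

$$(1-W2^{-a})(1-1/b)^{r+1}\pi_r(T)\ge(1-\gamma/2)^2\pi_r(T)\ge(1-\gamma)\pi_r(T).$$

For a randomized method, apply this bound to each value of its random numbers and average. Some member of the finite family then has at least this expected error. ∎

**Corollary 1.** *Fix $T>0$, $r\ge1$ and $\varepsilon>0$. As $m\to\infty$, the least number of queries with which error $\varepsilon$ is attainable in $r$ rounds is*

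$$O(m)\quad\text{if }\varepsilon>\pi_r(T),\qquad\qquad2^{\Theta(m)}\quad\text{if }\varepsilon<\pi_r(T).$$

*This holds for both deterministic and randomized methods.*

*Proof.* The first case follows from Proposition 1. In the second, choose $\gamma$ with $(1-\gamma)\pi_r(T)>\varepsilon$. Theorem 1 forces

$$W>\frac\gamma4\,2^{\gamma^2m/(55(r+1)^3)}.$$

For the upper bound, use one round to evaluate $K$ on a $\rho$-net of $[-1,1]^m$, where $\rho=\varepsilon/(2T)$. This takes $2^{O(m)}$ queries. By (2), any operator $\tilde K$ of a normalized model with the same values on the net satisfies $\|Kf-\tilde Kf\|\le2\rho\|f\|$ for all $f$. By Gronwall's inequality, the two solutions of (3) differ by at most $2\rho Te^T$ at time $T$. Solving (1) for any such model therefore gives error at most $\varepsilon$. ∎

The critical number of rounds is thus the least $r$ with $\pi_r(T)<\varepsilon$, apart from the boundary case $\varepsilon=\pi_{r-1}(T)$. For fixed $\varepsilon\in(0,1)$ and $T\to\infty$, it is $T+O(\sqrt T)$. For fixed $T$ and $\varepsilon\to0$, Stirling's formula shows that it is asymptotic to $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

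## 4 Lower bounds for the number of queries

From now on $T>0$ is fixed and $m\ge4$. The letters $c$ and $C$ denote positive constants that depend only on $T$ and may change between occurrences. In this section the number of rounds is unrestricted.

### 4.1 Chains with hidden extreme points

Let $h=1_{\{2\}}$, $\mathcal P_1=\mathcal P_2=\{1_{\{1\}}\}$ and $\mathcal P_3=\{1_{\{2\}}\}$. By (3), the first three components of $y_t$ are $0$, $1$ and $t$.

For $x\in[0,1]$, let $p_x$ be the probability vector supported on $\{1,2,3\}$ with

$$p_x(2)=\frac{Tx^2}{T+2},\qquad p_x(3)=\frac{2(1-x)}{T+2}.$$

Divide $[0,1]$ into $n\ge2$ equal closed cells. For each state $k\ge4$ and each cell $i$, choose a sign $\sigma_{ki}\in\{-1,1\}$. Let $Z_k$ consist of all endpoints of the cells and the midpoints of the cells with $\sigma_{ki}=-1$. Define

$$\mathcal P_k=\operatorname{conv}\{p_x:\ x\in Z_k\}.$$

The points $p_x$ lie on a parabola. Hence $\mathcal P_k$ is a polygon whose edges join consecutive points, and also $p_1$ to $p_0$. We describe it by the equations of its plane and one inequality per edge, written in a fixed way in terms of the endpoints of that edge.

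**Lemma 3.** *For $k\ge4$,*

$$h_T(k)=\mu_n+\frac{\kappa}{n^3}\sum_{i=1}^n\sigma_{ki},\qquad\kappa=\frac{e^{-T}T^2}{32(T+2)},$$

*where $\mu_n$ does not depend on the signs.*

*Proof.* For $t=T\theta$ we have

$$p_xy_t=\frac{T}{T+2}\big((x-\theta)^2+2\theta-\theta^2\big).$$

Minimizing over $x\in Z_k$ and using (3) gives

$$y_T(k)=\frac{T^2}{T+2}\Big(\frac23+\int_0^1\operatorname{dist}(\theta,Z_k)^2\,d\theta\Big).$$

A cell contributes $1/(12n^3)$ to the integral if its sign is $1$, and $1/(48n^3)$ if its sign is $-1$. Half the difference is $1/(32n^3)$. ∎

**Lemma 4.** *The answer to any query is determined by at most three signs, whose positions depend only on the query.*

*Proof.* Only queries $(k,f)$ with $k\ge4$ involve the signs. The function $x\mapsto p_xf$ is a polynomial of degree at most 2.

If it is strictly convex, take a cell containing its minimum point on $[0,1]$. Both endpoints of this cell belong to $Z_k$, so all minimizers over $Z_k$ lie in the cell. The signs of this cell and of the adjacent cells determine the returned point and its two edges.

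If the polynomial is concave and non-constant, the returned point is $p_0$ or $p_1$, according to $f$ alone. The same holds if it is constant, because the lexicographic rule then starts by minimizing $p_x(1)$, which is strictly concave in $x$. In these cases the signs of the first and last cells suffice. ∎

### 4.2 The error of an arbitrary method

**Proposition 2.** *Let $W\ge1$ and $n=2\lceil24W/m\rceil$. Every deterministic method with at most $W$ queries has error at least $cn^{-2}$. Every randomized one has error at least*

$$c\,n^{-2}\min\big\{1,\sqrt{(\ln m)/n}\big\}.$$

*Proof.* By Lemma 4, a deterministic method can be simulated by reading at most $3W$ signs. Since $m-3\ge m/4$, we have $3W\le(m-3)n/4$. Thus at least $(m-3)/2\ge m/8$ rows have at least $n/2$ unread signs at the end. Call these rows *open*.

Setting the unread signs of one open row all to $1$ or all to $-1$ does not change the output. By Lemma 3, the two values of $h_T(k)$ differ by at least $\kappa n^{-2}$. This proves the deterministic bound.

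For the randomized bound, choose all signs independently and uniformly. As in Theorem 1, it suffices to bound the average error of a deterministic method. Condition on the signs it has read. The output is then fixed, and the unread signs remain independent and uniform.

Put $\nu=\min\{n/2,\lceil\log_{11}m\rceil\}$. Split the unread signs of an open row into $\nu$ blocks of nearly equal size, so that each has at least $n/(4\nu)$ elements. The sum $Y$ of a block of size $l$ satisfies $\mathbb EY^2=l$ and $\mathbb EY^4\le3l^2$. The Paley–Zygmund inequality and symmetry give

$$\mathbb P\big(Y\ge\sqrt l/2\big)\ge\frac12\Big(\frac34\Big)^2\frac{(\mathbb EY^2)^2}{\mathbb EY^4}\ge\frac3{32}>\frac1{11}.$$

Consequently, the sum of all unread signs of the row is at least $\sqrt{n\nu}/4$ with probability at least $11^{-\nu}\ge1/(11m)$. The same holds for the negative of this sum. Whatever the output is, its error in this row is therefore at least $\kappa n^{-3}\sqrt{n\nu}/4$ with probability at least $1/(11m)$.

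The open rows are conditionally independent, so such an error occurs in at least one of them with probability at least $1-e^{-1/88}$. Since $\nu\ge c\min\{n,\ln m\}$, the bound follows. ∎

*Remark 2.* The matrix exponential methods of [16, 17] always return a vector $\hat h_T\ge h_T$. A randomized method with this guarantee still has error at least $cn^{-2}$. Indeed, its output in an open row must cover the case where all unread signs are $1$, and so it exceeds the conditional mean of $h_T(k)$ by at least $\kappa n^{-2}/2$. To improve the order by randomization, one must give up this guarantee.

## 5 Algorithm and error estimation

The method of Proposition 1 uses only the Lipschitz continuity of the integrands. Along a sufficiently smooth curve, however, each optimal value is a concave function of time up to a quadratic term. This permits a much more accurate quadrature, provided that the quadrature preserves the smoothness needed in the next round.

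### 5.1 Integrating the optimal values

Put $M=2e^T$, $L=M(1+3T)$ and $n_0=\lceil2MT\rceil$. Call a continuously differentiable curve $u\colon[0,T]\to\mathbb R^m$ *regular* if

$$\|u_t\|\le2e^t-1,\qquad\|u_t'\|\le M,\qquad\|u'_t-u'_\tau\|\le3M|t-\tau|.$$

Let $\mathcal G$ be the class of $M$-Lipschitz functions $g\colon[0,T]\to\mathbb R$ for which $g(t)-\frac32Mt^2$ is concave.

**Lemma 5.** *If $u$ is regular, then $t\mapsto K_ku_t$ belongs to $\mathcal G$ for every $k$.*

*Proof.* For each probability vector $p$, the function $pu_t$ is $M$-Lipschitz and $pu_t-\frac32Mt^2$ is concave. Both properties are preserved by taking the minimum over $p\in\mathcal P_k$. ∎

Let $U_n$ be the partition of $[0,T]$ into $n$ cells of length $\delta=T/n$. For a partition $\Pi$ refining $U_n$, let $I_\Pi g$ be the piecewise linear interpolant of $g$. For each cell $J$ of $\Pi$, put $\beta_J=\max_J|g-I_\Pi g|$. We will use the elementary fact that a $\lambda$-Lipschitz function differs from its chord on $J$ by at most $\lambda|J|/2$.

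**Lemma 6.** *Let $g\in\mathcal G$.*

1. *Every refinement of $U_n$ satisfies $\sum_J|J|\beta_J\le2L\delta^2$.*
2. *From the values of $g$ at the nodes of $U_n$, one can compute a refinement with at most $5n$ cells for which $\max_J\beta_J\le LT/n^2$.*

*Proof.* The function $\varphi(t)=g(t)-\frac32Mt^2$ is concave and $L$-Lipschitz. Let $\alpha_i$ be the slope of its chord on the $i$-th cell of $U_n$, and put $\alpha_0=L$ and $\alpha_{n+1}=-L$. All slopes of $\varphi$ within the $i$-th cell lie in $[\alpha_{i+1},\alpha_{i-1}]$. The lengths $\Delta_i=\alpha_{i-1}-\alpha_{i+1}$ of these intervals have sum at most $4L$.

On the $i$-th cell, $\varphi$ is a linear function plus a $(\Delta_i/2)$-Lipschitz one. For every subinterval $J$ of this cell we therefore have

$$\beta_J\le\tfrac14|J|\Delta_i+\tfrac38M|J|^2. \tag{5}$$

Summation gives $\sum_J|J|\beta_J\le L\delta^2+\frac38MT\delta^2\le2L\delta^2$.

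For the second statement, divide the $i$-th cell into $1+\lfloor n\Delta_i/L\rfloor$ equal parts. There are at most $5n$ parts in total, and each satisfies $|J|\Delta_i\le LT/n^2$. Now apply (5). ∎

We call the refinement in the second statement *adapted to $g$*.

Next, choose a point $\xi_J$ in every cell of $\Pi$. Let $\psi_J$ be the tent function supported on $J$ with height 2 at the midpoint, so that $\int\psi_J=|J|$. Define

$$\hat g=I_\Pi g+\sum_J(g-I_\Pi g)(\xi_J)\,\psi_J. \tag{6}$$

**Lemma 7.** *Let $n\ge n_0$ and $g_1,\dots,g_m\in\mathcal G$. Form each $\hat g_k$ by (6), using its own refinement of $U_n$ with at most $5n$ cells, and put*

$$D=\max_k\max_{t\le T}\Big|\int_0^t(\hat g_k-g_k)\Big|.$$

1. *For every choice of the points, each $\hat g_k$ is $3M$-Lipschitz, $|\hat g_k-g_k|\le1$, and $D\le Cn^{-2}$.*
2. *If the points are independent and uniform in their cells, and all interpolation errors are at most $\beta$, then $\mathbb ED\le C\beta\sqrt{(\ln m)/n}$.*

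*Proof.* Fix $k$ and omit it from the notation. We have $\beta_J\le M|J|/2$, and the slopes of $\psi_J$ are $\pm4/|J|$. The correction in (6) is therefore $2M$-Lipschitz, while $I_\Pi g$ is $M$-Lipschitz. On $J$ we also have

$$|\hat g-g|\le3\beta_J\le\tfrac32M\delta\le1.$$

Integrating the first inequality and using Lemma 6 gives $D\le6L\delta^2$.

For random points, the variables

$$X_J=\int_J(\hat g-g)=|J|\,(g-I_\Pi g)(\xi_J)-\int_J(g-I_\Pi g)$$

are independent, have mean zero, and satisfy $|X_J|\le2\delta\beta$. We use the maximal form of Hoeffding's inequality [7]: for $N$ independent centred variables bounded by $B$, some partial sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2NB^2))$.

An incomplete last cell contributes at most $3\delta\beta$ to the integral. A union bound over the states gives

$$\mathbb P(D>3\delta\beta+x)\le\min\Big\{1,\ 2m\exp\Big(-\frac{x^2}{40n\delta^2\beta^2}\Big)\Big\}.$$

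Integration over $x$ yields $\mathbb ED\le C\delta\beta\sqrt{n\ln m}$, as required. ∎

### 5.2 The algorithm

Adapting a partition and then sampling on it would take two rounds per iteration. We avoid this by adapting each partition to the integrand of the *previous* iteration. We also use coarser partitions in early iterations, whose errors are strongly damped later.

Given integers $r\ge2$ and $n\ge1$, put $n_j=\max\{n_0,\lceil2^{j-r}n\rceil\}$ for $1\le j\le r$.

**Algorithm 1.** Start with $u^0_t=h$ and $\Pi^1_k=U_{n_1}$ for every state $k$. For $j=1,\dots,r$, write $g^j_k(t)=K_ku^{j-1}_t$ and do the following for all $k$ simultaneously.

1. Choose a point in every cell of $\Pi^j_k$. The randomized version uses independent uniform points, and the deterministic version uses left endpoints.
2. In a single round, evaluate $g^j_k$ at these points, at the nodes of $\Pi^j_k$ and, if $j<r$, at the nodes of $U_{n_{j+1}}$.
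3. Form $\hat g^j_k$ by (6), and set $u^j_t(k)=h(k)+\int_0^t\hat g^j_k$.
4. If $j<r$, let $\Pi^{j+1}_k$ be the refinement of $U_{n_{j+1}}$ adapted to $g^j_k$.

Return $\hat h_T=e^{-T}u^r_T$.

All the curves $u^j$ are regular, so Lemmas 5–7 apply in every round. This is clear for $u^0$. If $u^{j-1}$ is regular, then Lemma 7 shows that $\hat g^j_k$ is $3M$-Lipschitz and that $|\hat g^j_k(t)|\le2e^t\le M$. Integration gives $\|u^j_t\|\le2e^t-1$.

The algorithm takes $r$ rounds and uses only optimal values. Since $\sum_jn_j\le2n+r(n_0+1)$, it makes at most $Cm(n+r)$ queries.

### 5.3 Error estimation

**Proposition 3.** *Put $\omega_r=(3T)^{r-1}/(r-1)!$. The deterministic version of Algorithm 1 has error at most $C\omega_r+Cn^{-2}$. The randomized version has error at most*

$$C\omega_r+Cn^{-2}\min\big\{1,\sqrt{(\ln m)/n}\big\}.$$

*Proof.* Let $D_j$ be the quantity $D$ of Lemma 7 in round $j$. By (2) and (3),

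$$\|u^j_t-y_t\|\le D_j+\int_0^t\|u^{j-1}_\tau-y_\tau\|\,d\tau.$$

Induction gives

$$\|u^j_t-y_t\|\le R_j(t)+\sum_{i=1}^jD_i\frac{t^{j-i}}{(j-i)!}. \tag{7}$$

Since $n_{i+1}\le2n_i$, Lemma 7 gives $D_i\le Cn_i^{-2}\le C4^{j-i}n_j^{-2}$ for $i\le j$. Hence, for every choice of the sample points,

$$\max_t\|u^j_t-y_t\|\le R_j(T)+Cn_j^{-2}. \tag{8}$$

Moreover $R_j(T)\le e^TT^{j+1}/(j+1)!$, and in particular $R_r(T)\le C\omega_r$. Taking $j=r$ proves the deterministic bound, and also the randomized bound when $\ln m\ge n$.

Suppose now that $\ln m<n$. The functions $g^1_k$ are constant, so $D_1=0$. For $j\ge2$, it follows from (2) and (8) that

$$\max_t|g^j_k(t)-g^{j-1}_k(t)|\le\max_t\|u^{j-1}_t-u^{j-2}_t\|\le2R_{j-2}(T)+Cn_j^{-2}.$$

The partition $\Pi^j_k$ is adapted to $g^{j-1}_k$, and interpolation does not increase the maximum norm. The interpolation errors of $g^j_k$ on this partition are therefore at most

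$$C\Big(n_j^{-2}+\frac{T^{j-1}}{(j-1)!}\Big).$$

This bound holds for every outcome of the earlier rounds. We may thus apply the second part of Lemma 7 conditionally on those rounds. Using $n_j\ge2^{j-r}n$ in (7), we obtain

$$\begin{aligned}\mathbb E\|u^r_T-y_T\|&\le R_r(T)+C\sqrt{\frac{\ln m}n}\ \sum_{j=2}^r\frac{(2T)^{r-j}}{(r-j)!}\Big(\frac{4^{r-j}}{n^2}+\frac{T^{j-1}}{(j-1)!}\Big)\\&\le R_r(T)+C\sqrt{\frac{\ln m}n}\Big(\frac{e^{8T}}{n^2}+\omega_r\Big),\end{aligned}$$

where the last term comes from the binomial theorem. Since $\ln m<n$, the claim follows. ∎

**Theorem 2.** *Fix $T>0$, and allow rows with any finite number of constraints. There is $\varepsilon_0=\varepsilon_0(T)>0$ such that, for all $m\ge4$ and $0<\varepsilon\le\varepsilon_0$, the least number of queries of a method with error at most $\varepsilon$ is*

$$\Theta\big(m\,\varepsilon^{-1/2}\big)$$

*for deterministic methods, and*

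$$\Theta\big(m\min\{\varepsilon^{-1/2},\ \varepsilon^{-2/5}(\ln m)^{1/5}\}\big)$$

*for randomized methods. The implied constants depend only on $T$. Algorithm 1 attains both orders in $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ rounds as $\varepsilon\to0$, uniformly in $m$.*

*Proof.* Let $N=\varepsilon^{-1/2}$ in the deterministic case, and $N=\min\{\varepsilon^{-1/2},\varepsilon^{-2/5}(\ln m)^{1/5}\}$ in the randomized case. In both cases $N\ge\varepsilon^{-2/5}$.

By Proposition 2, a method with $W$ queries and error at most $\varepsilon$ satisfies $48W/m+2\ge cN$. For small $\varepsilon$ this gives $W\ge cmN$.

Conversely, take $n$ to be a sufficiently large constant multiple of $N$, rounded up. The second term of the relevant bound in Proposition 3 is then at most $\varepsilon/2$. Let $r\ge2$ be the least integer for which the first term is at most $\varepsilon/2$. Stirling's formula gives the stated asymptotics for $r$. In particular $r\le CN$, so the number of queries is at most $CmN$. ∎

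*Remark 3.* If $m\ge\ln^4(1/\varepsilon)$, this number of rounds is also optimal up to the factor $1+o(1)$ among methods with polynomially many queries in $m/\varepsilon$. Indeed, for $r=o(\ln(1/\varepsilon))$ and small $\varepsilon$, the hypothesis of Theorem 1 holds with $\gamma=1/2$. Error $\varepsilon$ then requires $\pi_r(T)\le2\varepsilon$.

### 5.4 Example

Take $T=1$ and $\varepsilon=10^{-3}$. For $\|\mathcal Q\|=2$ and a gamble ranging from $-1$ to $1$, the uniform grid method of [2] prescribes 4000 successive rounds. The relevant Poisson tails are

$$\pi_4(1)\approx0.00366,\qquad\pi_5(1)\approx0.000594.$$

By Proposition 1 with $n=2500$, five rounds of $2500m$ queries suffice for every normalized chain. By Corollary 1, any method that guarantees the same accuracy in four rounds needs a number of queries exponential in $m$, however it uses the normal cones.

## 6 Concluding remarks

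Normal cones can save almost all optimization steps on particular chains, as the examples in [17] show. In the worst case, they change neither the error threshold for a given number of rounds on large state spaces nor the order of the number of queries on a fixed horizon. The guarantees of [17] can nevertheless be improved substantially by parallel iteration and randomization, and Theorems 1 and 2 give the limits of this improvement.

Our lower bounds concern queries, and do not bound the running time of programs that read all constraints directly. Theorem 1 needs a state space of order at least $r^3\log W$, and we do not know the least dimension at which the Poisson threshold appears. The constants in Theorem 2 depend on $T$, and the optimal joint dependence of the number of queries on $T$ and $\varepsilon$ is not determined here.

## References

1. Balkanski, E., Singer, Y.: Parallelization does not accelerate convex optimization: adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880 (2018)
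2. Erreygers, A., De Bock, J.: Imprecise continuous-time Markov chains: efficient computational methods with guaranteed error bounds. In: Proc. ISIPTA (2017). arXiv:1702.07150
3. Fearnley, J., Rabe, M., Schewe, S., Zhang, L.: Efficient approximation of optimal control for continuous-time Markov games. Inf. Comput. **247** (2016). arXiv:1011.0397
4. Gander, M.J.: 50 years of time parallel time integration. In: Multiple Shooting and Time Domain Decomposition Methods. Springer (2015)
5. Goemans, M.X., Harvey, N.J.A., Iwata, S., Mirrokni, V.: Approximating submodular functions everywhere. In: Proc. SODA (2009)
6. Heinrich, S., Milla, B.: The randomized complexity of initial value problems. J. Complexity **24** (2008)
7. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. **58** (1963)
8. Jensen, A.: Markoff chains as an aid in the study of Markoff processes. Skand. Aktuarietidskr. **36** (1953)
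9. Kacewicz, B.: Almost optimal solution of initial-value problems by randomized and quantum algorithms. J. Complexity **22** (2006)
10. Kacewicz, B.: Asymptotically tight worst case complexity bounds for initial-value problems with nonadaptive information. arXiv:1709.09951 (2017)
11. Karp, R.M., Upfal, E., Wigderson, A.: The complexity of parallel search. J. Comput. System Sci. **36** (1988)
12. Krak, T., De Bock, J., Siebes, A.: Imprecise continuous-time Markov chains. Int. J. Approx. Reason. **88** (2017)
13. Kunsch, R.J., Rudolf, D.: Optimal confidence for Monte Carlo integration of smooth functions. arXiv:1809.09890 (2018)
14. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity **10** (1994)
15. Novak, E., Petras, K.: Optimal stochastic quadrature formulas for convex functions. BIT **34** (1994)
16. Škulj, D.: Efficient computation of the bounds of continuous time imprecise Markov chains. Appl. Math. Comput. **250** (2015)
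17. Škulj, D.: Computing bounds for imprecise continuous-time Markov chains using normal cones. arXiv:2012.01029 (2020)
18. Svitkina, Z., Fleischer, L.: Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Comput. **40** (2011)
19. Zhou, H., Wang, B., Sugiyama, M.: The adaptive complexity of parallelized log-concave sampling. arXiv:2408.13045 (2024)
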